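# How Many Factors Price the Factor Zoo? A Square-Root Law under Strong Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many of $K$ traded factors must be selected for them to price the rest. Pricing is measured by the sum of squared population alphas, and the maximal Sharpe ratio is bounded. We determine the worst-case number from the covariance eigenvalues, up to universal constants in the number and in the tolerance. One explicit range of tolerances is left open, and it is empty when the latent factors are well separated.

With a fixed number $r$ of strong latent factors and total idiosyncratic variance of order $K$, the worst-case number is of order $\sqrt K$ for every fixed tolerance above $r+1$ times the Chamberlain–Rothschild bound. It is of order $K$ for every fixed tolerance below that level. Under standard regularity conditions, order $\sqrt K$ is necessary in every economy. Volume sampling attains this order without using expected returns. With iid Gaussian returns it keeps the pricing errors bounded in probability once the sample length grows faster than $\sqrt K$.

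**Keywords:** Arbitrage Pricing Theory, Factor Selection, Factor Zoo, Kernel Interpolation, Volume Sampling

**JEL:** C38, C52, C55, C58, G12

## 1 Introduction

This paper gives an arbitrage pricing theory for models whose factors must be picked from a list. Following Barillas and Shanken (2018), Bertelsen (2022) requires the selected factors to price the unselected ones, and finds that about 20 out of 150 are needed. Swade et al. (2024) arrive at about 15. Studies of latent factors need far fewer (Kozak, Nagel, and Santosh, 2020; Lettau and Pelger, 2020). We ask what determines the required number of listed factors when no sparse model is assumed to be true.

For latent factors the answer is classical (Ross, 1976; Chamberlain and Rothschild, 1983). Let $\lambda_1\ge\dots\ge\lambda_K$ be the covariance eigenvalues, and normalize the maximal Sharpe ratio to one. Then $r$ principal components leave a sum of squared alphas of at most $\lambda_{r+1}$. Reisman (1992) shows that almost any $r$ proxies can replace the latent factors if their risk premia are free parameters. The premium of a traded factor, however, must equal its mean, a restriction stressed by Lewellen, Nagel, and Shanken (2010).

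We show that this restriction changes the answer. Let $M$ be the tolerated sum of squared alphas, let $r$ be the number of eigenvalues above $M$, and put $\Psi_r=\sum_{i>r}\lambda_i$. Up to universal constants in the number and in $M$, the worst-case number of listed factors is

$$
r+\frac{\Psi_r}{\sqrt{M\lambda_r}}\quad\text{if } M\ge(r+1)\lambda_{r+1},
\qquad\qquad
r+\frac{\Psi_r}{M}\quad\text{otherwise.}
$$

The lower bound in the second case requires $M^4\le\lambda_{r+1}^3\lambda_r$, which is automatic when $\lambda_r\ge(r+1)^4\lambda_{r+1}$. Suppose that $r$ is fixed, that $\lambda_{r+1}$ has a positive limit, and that $\lambda_r$ and $\Psi_r$ are of order $K$. Then the two expressions are of order $\sqrt K$ and $K$, and the jump occurs exactly at the constant $r+1$. The lower bounds allow an exhaustive search with all moments known. The $\sqrt K$ upper bound uses only the covariance matrix and randomization.

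Mathematically, the alphas are the errors of kernel interpolation, with the covariance matrix as kernel and the mean vector as target. Sharp general bounds are known for nodes that must serve all targets at once (Dolbeault, Krieg, and Ullrich, 2023; Chkifa et al., 2026). They give a squared error of order $\lambda_{r+1}+\Psi_r/k$ with $k\ge2r$ nodes. The analysis of volume sampling by Belhadji, Bardenet, and Chainais (2020, 2023) is also linear in $\Psi_r/k$. With strong factors, these bounds need order $K$ nodes. Target-dependent greedy nodes in Sobolev spaces are studied by Santin, Wenzel, and Haasdonk (2023).

Our bounds are quadratic in $\Psi_r/k$. Such a term appears in Tsigler and Bartlett (2023) under distributional assumptions on the design, and it reflects the rate doubling of Schaback (1999). The constant $r+1$ is known for interpolation in an $r$-dimensional space at exactly $r$ nodes (Ermakov and Zolotukhin, 1960; Dereziński and Warmuth, 2018). To our knowledge, three things are new: the quadratic rate for arbitrary eigenvectors, the matching lower bounds for target-dependent selection, and the fact that $r+1$ cannot be improved with $o(K)$ nodes.

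Section 2 defines the problem and two selection rules. Section 3 states the results, and Section 4 relates them to the empirical factor counts. Section 5 concludes. The proofs are in the appendix.

## 2 The Method

A *zoo* consists of $K\ge2$ excess returns with mean $\mu$ and positive definite covariance matrix $\Sigma$. Its maximal Sharpe ratio is $\theta=(\mu^T\Sigma^{-1}\mu)^{1/2}$. Regressing all returns on those in $S\subseteq\{1,\dots,K\}$ gives the intercepts and residual covariance matrix

$$
\alpha(S)=\mu-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\mu_S,
\qquad
R_S=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}.
$$

We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

**Definition 1.** Given eigenvalues $\lambda_1\ge\dots\ge\lambda_K>0$ and $M>0$, let $n(M)$ be the smallest integer such that every zoo with these eigenvalues and $\theta\le1$ has a set $S$ with $|S|\le n(M)$ and $\|\alpha(S)\|^2\le M$.

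Alphas are linear in $\mu$, so for a general $\theta$ the tolerance is $\theta^2M$.

Let $X=\Sigma^{1/2}$ have rows $x_j^T$, and put $m=X^{-1}\mu$. Let $Q_S$ be the orthogonal projection on $\mathcal N_S=\{\rho:x_j^T\rho=0\text{ for all }j\in S\}$. Then

$$
\|m\|=\theta,\qquad \alpha(S)=XQ_Sm,\qquad R_S=XQ_SX. \tag{1}
$$

Two forces drive the alphas. First, the selected factors are noisy proxies, so the regression attenuates the latent premia. With $k$ proxies for a strong factor, this leaves $K$ alphas of order $1/k$, whose squares sum to $K/k^2$. Second, any mispricing of the selected factors is passed on to the others. Factors with little idiosyncratic risk receive large weights, so adding a factor can make pricing worse. A selection rule must control both effects.

**Volume sampling** (Deshpande et al., 2006). Let $Y$ have $n$ linearly independent rows, and let $0\le k\le n$. The rule draws a set $S$ of $k$ rows with probability proportional to $\det(Y_SY_S^T)$. For $Y=X$ this is $\det\Sigma_{SS}$. Let $e_k$ be the $k$th elementary symmetric polynomial in the eigenvalues of $Y^TY$, and define $t_k(Y)=e_{k+1}/e_k$ and $t_{-1}(Y)=\infty$. Note that $t_n(Y)=0$.

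**The two-stage rule.** Volume sampling will give the right order when $r$ is fixed. The next rule gives constants that do not depend on $r$. Choose $1\le r<K$, $0<\delta\le1$ and $\tau\ge(r+1)\lambda_{r+1}/\delta^2$, and put

$$
\sigma=\frac{\delta\tau}{r+1},\qquad \eta=\frac{1+\delta}{\tau K^2}.
$$

Let $H$ be the span of the eigenvectors for $\lambda_{r+1},\dots,\lambda_K$, and let $z_j$ be the projection of $x_j$ on $H$.

The first stage maintains a selected set $S$ and a waiting set $W$, both initially empty, and weights $\varphi_j$, initially $\delta/\tau$. Let $G$ be the inverse on $\mathcal N_S$ of the quadratic form

$$
\rho\mapsto\|\rho\|^2+\sum_j\varphi_j(x_j^T\rho)^2, \tag{2}
$$

extended by zero on $\mathcal N_S^\perp$. Let $h_j$ be the squared distance from $z_j$ to $\operatorname{span}\{z_i:i\in S\}$.

1. Make $K^2$ passes through $j=1,\dots,K$. At each visit to $j\notin S\cup W$, compute $p=\eta\,x_j^TGx_j$. If $p>h_j/(\delta\sigma K^2)$, move $j$ to $W$. Otherwise, add $j$ to $S$ with probability $p$, and lower $\varphi_j$ by $\eta$ with probability $1-p$. Call the resulting selected set $S_1$.
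2. Put $Y=X_WQ_{S_1}$, where $X_W$ contains the rows in $W$. Let $k$ be the smallest integer with $t_k(Y)\le\sigma$. Add to $S_1$ a volume sample of $k$ rows of $Y$.

The first stage draws on the barrier method of Batson, Spielman, and Srivastava (2012), its randomized form in Cohen, Musco, and Pachocki (2016), and sequential determinantal sampling (Poulson, 2020). The additional device is the waiting set. It holds back the factors whose idiosyncratic risk is too small for them to be added safely one at a time.

## 3 Theoretical Results

### 3.1 The case of arbitrary eigenvalues

**Theorem 3.1.** *Let $1\le r\le k<K$, and define*

$$
\tau=\frac{\Psi_r}{k+1-r},\qquad
\mathcal B_k=(r+1)\lambda_{r+1}+\frac{\tau(r\tau+\lambda_{r+1})}{\lambda_r}.
$$

*In every zoo, a volume sample $S$ of $k$ factors satisfies $\mathbb E\|\alpha(S)\|\le\theta\sqrt{\mathcal B_k}$.*

The first term of $\mathcal B_k$ covers the latent mispricing and its transmission. The second covers the attenuation. Our main result counts the factors.

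**Theorem 3.2.** *Let $1\le r<K$ and $\lambda_{r+1}\le M<\lambda_r$. Define*

$$
N_1=r+\frac{\Psi_r}{\sqrt{M\lambda_r}},\qquad N_2=r+\frac{\Psi_r}{M}.
$$

1. *We always have $n(M/4)\ge N_1/6$ and $n(M)\le2N_2$.*
2. *If $M\ge(r+1)\lambda_{r+1}$, then $n(256M)\le10N_1$.*
3. *If $M\le(r+1)\lambda_{r+1}$ and $M^4\le\lambda_{r+1}^3\lambda_r$, then $n(M/16)\ge N_2/9$.*

Thus $N_1$ is the right count under the condition of part 2, and $N_2$ is the right count under the conditions of part 3. Without a spectral gap, meaning that $\lambda_r/\lambda_{r+1}$ is bounded, the two counts are comparable and part 1 suffices. Up to constants, the upper bound in part 1 also follows from Chkifa et al. (2026).

The range left open is $\lambda_{r+1}^{3/4}\lambda_r^{1/4}<M<(r+1)\lambda_{r+1}$. There we only have part 1, and $N_2/N_1\le(\lambda_r/M)^{1/2}\le(r+1)^{3/2}$.

Well inside the range of part 2, the leading constant can be found.

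**Theorem 3.3.** *Consider any sequence of spectra, tolerances $M$ and indices $1\le r<K$ such that*

$$
\frac{(r+1)\lambda_{r+1}}{M}\to0,\qquad \frac{M}{\lambda_r}\to0,\qquad \frac{r\sqrt{M\lambda_r}}{\Psi_r}\to0.
$$

*Then $n(M)=(1+o(1))\,\Psi_r/\sqrt{M\lambda_r}$.*

In this regime the count depends on the spectrum only through the total idiosyncratic variance and the strength of the weakest latent factor.

### 3.2 The case of an approximate factor structure

Now let $K\to\infty$ with $r\ge1$ fixed. We use one of the following assumptions.

**(A1)** $\lambda_{r+1}\to\bar\lambda\in(0,\infty)$, $\Psi_r\asymp K$, and $\lambda_r\asymp K^s$ for some $0<s\le1$.

**(A2)** $\Sigma=BB^T+D$ and $\mu=B\gamma+a$, where $B$ is $K\times r$. For constants $0<c\le C$, the rows of $B$ have norm at most $C$, and

$$
B^TB\succeq cKI,\qquad cI\preceq D\preceq CI,\qquad c\le\|\gamma\|\le C,\qquad \max_j|a_j|\le C/\sqrt K.
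$$

Assumption (A1) restricts only the eigenvalues, and $s=1$ is the case of strong factors. Assumption (A2) describes a standard strong factor economy with a nonzero premium. It includes exact latent pricing, $a=0$.

**Theorem 3.4.** *Under (A1), for every fixed $M>0$,*

$$
n(M)\asymp
\begin{cases}
K^{1-s/2}, & M>(r+1)\bar\lambda,\\
K, & M<(r+1)\bar\lambda.
\end{cases}
$$

Principal components guarantee the tolerance $\bar\lambda$ in the limit. A vanishing fraction of the listed factors can guarantee any multiple of $\bar\lambda$ above $r+1$, and no multiple below it. This threshold is a worst-case statement, and the zoo that attains it contains $r$ factors of very large variance. The order $\sqrt K$, in contrast, is needed in ordinary economies.

**Theorem 3.5.** *Under (A2), there is a constant $c'>0$, depending only on $c$ and $C$, such that every set $S$ satisfies*

$$
(1+|S|)(1+\|\alpha(S)\|)\ge c'\sqrt K
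\qquad\text{and}\qquad
(1+|S|)(1+\|R_S\|)\ge c'K.
$$

Under (A2), $\theta$ is bounded, $\lambda_{r+1}\le C$ and $\lambda_r\ge cK$. The first inequality and Theorem 3.1 therefore show that order $\sqrt K$ factors are necessary and sufficient for bounded $\|\alpha(S)\|$ in every such economy.

By (1), $\|R_S\|$ is the largest value of $\|\alpha(S)\|^2$ over all means with $\theta\le1$. The second inequality shows that a deterministic rule that sees only $\Sigma$ needs order $K$ factors to protect against all such means. Knowledge of $\mu$ or randomization reduces this to $\sqrt K$.

### 3.3 The case of an estimated covariance matrix

**Theorem 3.6.** *Let $1\le r\le k<K$. Suppose that $T\ge k+2$ return vectors are iid $N(\mu,\Sigma)$, with sample covariance matrix $\hat\Sigma$. Draw a set $\hat S$ of $k$ factors with probability proportional to $\det\hat\Sigma_{\hat S\hat S}$. Then, for every $x>0$,*

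$$
\mathbb P\left(\|\alpha(\hat S)\|>x\,\theta\sqrt{\mathcal B_k}\right)\le\frac1x+\sqrt{\frac{k}{2(T-k-1)}}.
$$

The alphas here are population alphas. The cost of estimation depends neither on $K$ nor on the conditioning of $\Sigma$, and no sparsity is assumed. Under (A2), taking $k\asymp\sqrt K$ gives $\|\alpha(\hat S)\|=O_P(1)$ whenever $T/\sqrt K\to\infty$.

## 4 Implications for the Factor Zoo

A count of listed factors is not a count of priced risks. Consider 150 factors with equal positive means and equal variances, in five independent groups of 30, with correlation 0.7 within each group. Five principal components price this zoo exactly. If $j$ members of a group are selected, each remaining member has an alpha equal to the fraction $0.3/(0.3+0.7j)$ of its mean. Bringing all alphas below a tenth of the mean takes four per group, or 20 factors. This is an illustration and not a calibration, but it shows that the counts in Bertelsen (2022) and Lettau and Pelger (2020) can describe the same economy.

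The results also allow for a prior model $S^p$ that is always included. The remaining factors, hedged against $S^p$, form a zoo whose mean and covariance matrix are the corresponding blocks of $\alpha(S^p)$ and $R_{S^p}$. Its alphas with respect to $S$ are those of the original zoo with respect to $S^p\cup S$. Theorem 3.1 applies with the residual eigenvalues, and with $\theta^2$ reduced by the squared maximal Sharpe ratio of $S^p$. The quality of the prior model thus enters the bound directly.

## 5 Conclusion

We have shown that a bound on the Sharpe ratio and the covariance eigenvalues control how many listed factors are needed to price the others. Under a regular strong factor structure, the number grows like the square root of the size of the zoo, although the number of latent risks stays fixed.

Two questions remain. We have not determined the count up to universal constants in the range noted after Theorem 3.2. It would also be useful to extend Theorem 3.6 to dependent or heavy-tailed returns.

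## References

Barillas, F. and J. Shanken (2018): "Comparing Asset Pricing Models," *Journal of Finance*, 73, 715–754.

Batson, J., D. A. Spielman, and N. Srivastava (2012): "Twice-Ramanujan Sparsifiers," *SIAM Journal on Computing*, 41, 1704–1721.

Belhadji, A., R. Bardenet, and P. Chainais (2020): "Kernel Interpolation with Continuous Volume Sampling," arXiv:2002.09677.

——— (2023): "Signal Reconstruction Using Determinantal Sampling," arXiv:2310.09437.

Bertelsen, K. P. (2022): "The Prior Adaptive Group Lasso and the Factor Zoo," CREATES Research Paper 2022-05.

Chamberlain, G. and M. Rothschild (1983): "Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets," *Econometrica*, 51, 1281–1304.

Chkifa, A., M. Dolbeault, D. Krieg, and M. Ullrich (2026): "Constructive Discretization and Approximation in Reproducing Kernel Hilbert Spaces," arXiv:2602.18719.

Cohen, M. B., C. Musco, and J. Pachocki (2016): "Online Row Sampling," *Proceedings of APPROX/RANDOM*.

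Dereziński, M., F. T. Liang, and M. W. Mahoney (2020): "Exact Expressions for Double Descent and Implicit Regularization via Surrogate Random Design," *Advances in Neural Information Processing Systems*, 33, 5152–5164.

Dereziński, M. and M. K. Warmuth (2018): "Reverse Iterative Volume Sampling for Linear Regression," *Journal of Machine Learning Research*, 19(23).

Deshpande, A., L. Rademacher, S. Vempala, and G. Wang (2006): "Matrix Approximation and Projective Clustering via Volume Sampling," *Theory of Computing*, 2, 225–247.

Dolbeault, M., D. Krieg, and M. Ullrich (2023): "A Sharp Upper Bound for Sampling Numbers in $L_2$," *Applied and Computational Harmonic Analysis*, 63, 113–134.

Ermakov, S. M. and V. G. Zolotukhin (1960): "Polynomial Approximations and the Monte-Carlo Method," *Theory of Probability and Its Applications*, 5, 428–431.

Guruswami, V. and A. K. Sinop (2012): "Optimal Column-Based Low-Rank Matrix Reconstruction," *Proceedings of SODA*.

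Kassel, A. and T. Lévy (2023): "On the Mean Projection Theorem for Determinantal Point Processes," arXiv:2203.04628.

Kozak, S., S. Nagel, and S. Santosh (2020): "Shrinking the Cross-Section," *Journal of Financial Economics*, 135, 271–292.

Lettau, M. and M. Pelger (2020): "Factors That Fit the Time Series and Cross-Section of Stock Returns," *Review of Financial Studies*, 33, 2274–2325.

Lewellen, J., S. Nagel, and J. Shanken (2010): "A Skeptical Appraisal of Asset Pricing Tests," *Journal of Financial Economics*, 96, 175–194.

Poulson, J. (2020): "High-Performance Sampling of Generic Determinantal Point Processes," *Philosophical Transactions of the Royal Society A*, 378.

Reisman, H. (1992): "Reference Variables, Factor Structure, and the Approximate Multibeta Representation," *Journal of Finance*, 47, 1303–1314.

Ross, S. A. (1976): "The Arbitrage Theory of Capital Asset Pricing," *Journal of Economic Theory*, 13, 341–360.

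Santin, G., T. Wenzel, and B. Haasdonk (2023): "On the Optimality of Target-Data-Dependent Kernel Greedy Interpolation in Sobolev Reproducing Kernel Hilbert Spaces," arXiv:2307.09811.

Schaback, R. (1999): "Improved Error Bounds for Scattered Data Interpolation by Radial Basis Functions," *Mathematics of Computation*, 68, 201–216.

Swade, A., M. X. Hanauer, H. Lohre, and D. Blitz (2024): "Factor Zoo (.zip)," *Journal of Portfolio Management*, 50(3).

Tsigler, A. and P. L. Bartlett (2023): "Benign Overfitting in Ridge Regression," *Journal of Machine Learning Research*, 24(123).

## A Proof of theorem 3.1

Throughout the appendix, $\ell=\lambda_r$, $\varepsilon=\lambda_{r+1}$ and $\Psi=\Psi_r$. We write $m=m_1+m_2$ with $m_1\perp H$ and $m_2\in H$. By (1),

$$
XQ_Sm_1=R_Sb,\qquad\text{where } b=X^{-1}m_1\text{ satisfies }\|b\|\le\|m_1\|/\sqrt\ell. \tag{3}
$$

Parts (i)–(iii) of the next lemma are essentially known (Guruswami and Sinop, 2012; Belhadji et al., 2020, 2023). Part (iv) uses an identity for expected minors of the kind found in Dereziński, Liang, and Mahoney (2020) and Kassel and Lévy (2023).

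**Lemma A.1.** *Let $Y$ have linearly independent rows in $\mathbb R^K$. Let $Y^TY$ have eigenvalues $\nu_1\ge\dots\ge\nu_K$ and orthonormal eigenvectors $v_i$. Let $P$ project on the span of $k$ volume-sampled rows, and write $t_k=t_k(Y)$. For $r<K$, $i\le K$ and $w\in\mathbb R^K$:*

*(i) $t_k\le\sum_{j>r}\nu_j/(k+1-r)$ if $r\le k$.*

*(ii) $\mathbb E[Y(I-P)Y^T]$ has norm at most $t_k$ and trace $(k+1)t_k$. Also, $\mathbb E\|Y(I-P)\|^2\le rt_k+\nu_{r+1}$.*

*(iii) $\mathbb E\|Pw\|^2\le\|Yw\|^2/t_{k-1}$.*

*(iv) $\nu_i\,\mathbb E(v_i^TPw)^2\le\|Yw\|^2$.*

*Proof.* Every set of $k+1$ indices has at least $k+1-r$ members above $r$. Hence $(k+1-r)e_{k+1}\le e_k\sum_{j>r}\nu_j$, which is (i).

For any $K\times K$ matrix $A$,

$$
\det(I+PA)=\frac{\det(Y_S(I+A)Y_S^T)}{\det(Y_SY_S^T)}.
$$

Therefore $e_k\,\mathbb E\det(I+PA)$ is the sum of the principal $k$-minors of $Y(I+A)Y^T$. This matrix has the same nonzero eigenvalues as $(I+A)Y^TY$, so the expectation depends on $Y$ only through $Y^TY$.

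We may thus compute it for the matrix with rows $\sqrt{\nu_j}\,v_j^T$, $\nu_j>0$. For that matrix $P=\sum_{j\in J}v_jv_j^T$, where the $k$-set $J$ has probability $\prod_{j\in J}\nu_j/e_k$. Take $A=s\,v_iv_i^T+t\,ww^T$, put $w_j=v_j^Tw$, and compare the coefficients of $t$ and $st$. This gives

$$
\mathbb EP=\sum_j\mathbb P(j\in J)\,v_jv_j^T, \tag{4}
$$

$$
\mathbb E\left[(v_i^TPv_i)(w^TPw)-(v_i^TPw)^2\right]=\sum_{j\ne i}w_j^2\,\mathbb P(i,j\in J). \tag{5}
$$

The law of $J$ gives

$$
\nu_j\mathbb P(j\notin J)\le t_k,\qquad \sum_j\nu_j\mathbb P(j\notin J)=(k+1)t_k,\qquad \mathbb P(j\in J)\le\nu_j/t_{k-1}.
$$

We also have $\|Y(I-P)\|^2\le\sum_{j\le r}\nu_jv_j^T(I-P)v_j+\nu_{r+1}$. With (4), these facts prove (ii) and (iii).

Since $v_i^TPv_i\le1$, equations (4) and (5) imply

$$
\mathbb E(v_i^TPw)^2\le w_i^2+\sum_{j\ne i}w_j^2\,\mathbb P(j\in J,\ i\notin J).
$$

Exchanging $i$ and $j$ in $J$ shows that $\nu_i\mathbb P(j\in J,i\notin J)=\nu_j\mathbb P(i\in J,j\notin J)\le\nu_j$. This proves (iv). □

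*Proof of the theorem.* Apply the lemma to $Y=X$, so that $P=I-Q_S$ and $t_k\le\tau$. We have $\|R_Sb\|^2\le\|R_S\|\,b^TR_Sb$. The Cauchy–Schwarz inequality, (3) and (ii) then give

$$
\mathbb E\|XQ_Sm_1\|\le\sqrt{(r\tau+\varepsilon)\tau/\ell}\;\|m_1\|.
$$

Since $v_i^Tm_2=0$ for $i\le r$,

$$
\|XQ_Sm_2\|^2\le\sum_{i\le r}\lambda_i(v_i^TPm_2)^2+\varepsilon\|m_2\|^2.
$$

By (iv) and $\|Xm_2\|^2\le\varepsilon\|m_2\|^2$, the right-hand side has expectation at most $(r+1)\varepsilon\|m_2\|^2$. Add the resulting bounds on the two expected norms. The Cauchy–Schwarz inequality and $\|m_1\|^2+\|m_2\|^2=\theta^2$ complete the proof. □

## B Proof of theorem 3.2

### B.1 Upper bounds

**Lemma B.1.** *The two-stage rule is well defined. For every $\mu$ with $\theta\le1$, its output $S$ satisfies*

$$
\mathbb E|S|\le\frac{5r}{\delta}+(1+\delta)^2\frac{\Psi}{\tau},
\qquad
\mathbb E\left(\|\alpha(S)\|-\frac{\tau}{\sqrt\ell}\right)_+\le\frac{2\delta\tau}{\sqrt\ell}+\frac5\delta\sqrt{(r+1)\varepsilon}.
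$$

*Proof.* The matrix $\sum_jz_jz_j^T$ has norm $\varepsilon$, so $h_j\le\|z_j\|^2\le\varepsilon\le\delta\sigma$.

*Step 1: $G$ is a martingale.* The form (2) is initially positive definite. Suppose it is so on $\mathcal N_S$ at a visit to $j$ where a random choice is made. The $x_i$ are linearly independent, so $0<p\le K^{-2}<1$.

Selecting $j$ restricts the form to $\mathcal N_S\cap x_j^\perp$. Lowering $\varphi_j$ preserves positive definiteness because $p<1$. The respective changes in $G$ are

$$
-\frac{\eta}{p}\,Gx_jx_j^TG
\qquad\text{and}\qquad
\frac{\eta}{1-p}\,Gx_jx_j^TG.
$$

They have probabilities $p$ and $1-p$, so the mean change is zero. Other visits leave $G$ unchanged. Thus $G$ is a positive semidefinite martingale that starts at $G_0=(I+\delta\Sigma/\tau)^{-1}$. Put

$$
d=\eta K^2\operatorname{tr}(\Sigma G_0)\le(1+\delta)\left(\frac r\delta+\frac\Psi\tau\right).
$$

Summing the selection probabilities over all visits gives $\mathbb E|S_1|\le d$.

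Each $h_j$ is nonincreasing over time, and $h_j<\delta\sigma K^2\eta\,x_j^TGx_j$ when $j$ enters $W$. Apply optional stopping at that time, or at the end of the first stage if $j$ never enters. For the final values of $h_j$, this gives

$$
\mathbb E\sum_{j\in W}h_j\le\delta\sigma d. \tag{6}
$$

*Step 2: the size of the second stage.* The rows of $Y$ are linearly independent because $W\cap S_1=\emptyset$. If $W$ is empty, we read $Y=0$ and $k=0$.

Let $\Pi$ project on $H\cap\mathcal N_{S_1}$, which has codimension at most $r$ in $\mathcal N_{S_1}$. Then $Y-Y\Pi$ has rank at most $r$. Also $\|Y\Pi\|^2\le\varepsilon$, and the rows of $Y\Pi$ have squared norms $h_j$. By the Eckart–Young theorem, the eigenvalues of $Y^TY$ satisfy

$$
\nu_{r+1}\le\varepsilon,\qquad \sum_{i>r}\nu_i\le\sum_{j\in W}h_j.
$$

Since $t_{k-1}(Y)>\sigma$, Lemma A.1(i) gives $k\le r+\sum_{j\in W}h_j/\sigma$. By (6), $\mathbb E|S|\le r+(1+\delta)d$. This implies the first claim.

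*Step 3: the residual covariance.* After the first stage, $\varphi_j=-1/\tau$ for $j\notin S_1\cup W$, and $\varphi_j\le1/\tau$ for $j\in W$. Positivity of (2) therefore yields

$$
\|X\rho\|^2\le\tau\|\rho\|^2+2\|Y\rho\|^2\qquad\text{for all }\rho\in\mathcal N_{S_1}. \tag{7}
$$

Let $P$ project on the rows sampled in the second stage, so that $Q_S=Q_{S_1}-P$. By (7) and Lemma A.1(ii),

$$
\|R_S\|\le\tau+U,\qquad U=2\|Y(I-P)\|^2,\qquad \mathbb EU\le2(r\sigma+\varepsilon)\le2\delta\tau. \tag{8}
$$

*Step 4: the mispricing absorbed in the first stage.* At any time in the first stage, let $u$ be the projection of $m_2$ on $\operatorname{span}\{z_i:i\in S\}$, and let $w=m_2-u$. Then $\|w\|\le1$.

Selecting $j$ raises $\|u\|^2$ by $(z_j^Tw)^2/h_j$ and has probability at most $h_j/(\delta\sigma K^2)$. The expected increase at a visit to $j$ is therefore at most $(z_j^Tw)^2/(\delta\sigma K^2)$.

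In a pass without a selection, $w$ is constant, and the terms $(z_j^Tw)^2$ sum to at most $\varepsilon$. There are at most $K$ other passes, and in each the sum is at most $K\varepsilon$. The sum over all visits is thus at most $2K^2\varepsilon$ on every path. For the final $u$,

$$
\mathbb E\|u\|^2\le\frac{2\varepsilon}{\delta\sigma}=\frac{2(r+1)\varepsilon}{\delta^2\tau}. \tag{9}
$$

*Step 5: the alphas.* The final $w$ lies in $H\cap\mathcal N_{S_1}$. Hence $Q_Sw=w-Pw$ and $\|Yw\|^2\le\|Xw\|^2\le\varepsilon$. By (3),

$$
\alpha(S)=R_Sb+XQ_Su+Xw-XPw.
$$

By (8), $\|R_Sb\|\le(\tau+U)/\sqrt\ell$. By (8), (9) and the Cauchy–Schwarz inequality,

$$
\mathbb E\|XQ_Su\|\le\left(\mathbb E\|R_S\|\;\mathbb E\|u\|^2\right)^{1/2}\le\sqrt{6(r+1)\varepsilon}\,/\delta.
$$

Conditionally on the first stage, parts (iii) and (iv) of Lemma A.1 give

$$
\mathbb E\|Pw\|^2\le\varepsilon/\sigma\le1,
\qquad
\mathbb E\|YPw\|^2\le r\varepsilon+\varepsilon\,\mathbb E\|Pw\|^2\le(r+1)\varepsilon.
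$$

Since $Pw\in\mathcal N_{S_1}$, inequality (7) gives

$$
\mathbb E\|XPw\|^2\le\tau\varepsilon/\sigma+2(r+1)\varepsilon\le3(r+1)\varepsilon/\delta^2.
$$

The second claim follows because $r+1\ge2$ and $\sqrt6+1/\sqrt2+\sqrt3<5$. □

*Proof of part 2.* Take $\delta=1$ and $\tau=\sqrt{M\ell}\ge(r+1)\varepsilon$. Then $\mathbb E|S|\le5N_1$ and $\mathbb E\|\alpha(S)\|\le8\sqrt M$. Some outcome therefore satisfies

$$
\frac{|S|}{5N_1}+\frac{\|\alpha(S)\|}{8\sqrt M}\le2.
$$

It has $|S|\le10N_1$ and $\|\alpha(S)\|^2\le256M$. □

*Proof of the upper bound in part 1.* Let $k=r+\lfloor\Psi/M\rfloor$. We may assume that $k<K$. By Lemma A.1(i)–(ii), some $k$-set $S$ has $\operatorname{tr}R_S\le(k+1)M$.

Adding $j\notin S$ lowers $\|Q_Sm\|^2$ by $\alpha_j(S)^2/(R_S)_{jj}$ and does not raise $\operatorname{tr}R_S$. For the best $j$, the decrease is at least $\|\alpha(S)\|^2/\operatorname{tr}R_S$. This exceeds $1/(k+1)$ as long as $\|\alpha(S)\|^2>M$. Since $\|m\|\le1$, at most $k$ such additions are possible. Hence $n(M)\le2k\le2N_2$. □

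### B.2 Lower bounds

The first construction arranges given idiosyncratic eigenvalues so that no sparse portfolio can diversify them away.

**Lemma B.2.** *Let $\nu_1\ge\dots\ge\nu_n>0$. Let $k\ge1$ and $L\ge2$ be integers, and suppose that*

$$
0<V\le(1-1/L)\Big(\sum_i\nu_i/k-L\nu_1\Big).
$$

*There are a unit vector $u\in\mathbb R^{n+1}$ and a matrix $D\succeq0$, with $Du=0$ and nonzero eigenvalues $\nu_1,\dots,\nu_n$, such that $w^TDw\ge V(u^Tw)^2$ whenever $w$ has at most $k$ nonzero entries.*

*Proof.* The hypothesis implies $n>Lk$. Cut the eigenvalues into consecutive blocks of length $Lk$. Let $d_l$ be the smallest value in the $l$th complete block, and put $\Delta=\sum_ld_l$. Each $d_l$ bounds the values in the next block, complete or not. Hence $Lk\Delta\ge\sum_i\nu_i-Lk\nu_1$, and $(L-1)\Delta\ge V$.

Give each complete block its own group of $Lk$ coordinates. Let $\iota_l$ be the indicator of group $l$, scaled to unit length, and put $u=\sum_l\sqrt{d_l/\Delta}\,\iota_l$. On the vectors supported in group $l$ and orthogonal to $\iota_l$, let $D$ have $Lk-1$ of the eigenvalues of block $l$. Set $Du=0$, and place the unused eigenvalues on the remaining orthogonal complement.

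Let $w_l$ be the part of $w$ in group $l$, with $k_l$ nonzero entries. Then $(\iota_l^Tw)^2\le k_l\|w_l\|^2/(Lk)$ and $\sum_lk_l\le k$. It follows that

$$
w^TDw\ge\left(1-\frac1L\right)\sum_ld_l\|w_l\|^2,
\qquad
(u^Tw)^2\le\frac{1}{L\Delta}\sum_ld_l\|w_l\|^2,
$$

where the second bound uses the Cauchy–Schwarz inequality. Thus $w^TDw\ge(L-1)\Delta\,(u^Tw)^2$. □

Apply the lemma to $\lambda_{i+1},\dots,\lambda_K$, and consider the zoo

$$
\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_{i-1})\oplus(\lambda_iuu^T+D),\qquad\mu=\sqrt{\lambda_i}\,u.
$$

It has $\theta=1$ and $\alpha(S)=R_Su/\sqrt{\lambda_i}$. For $|S|\le k$,

$$
u^TR_Su=\min_{\operatorname{supp}w\subseteq S}(u-w)^T\Sigma(u-w)\ge\min_t\{\lambda_i(1-t)^2+Vt^2\}=\frac{\lambda_iV}{\lambda_i+V}.
$$

Hence, if $0<V\le(1-1/L)(\Psi_i/k-L\lambda_{i+1})$, there is a zoo with the given eigenvalues and $\theta=1$ in which

$$
\|\alpha(S)\|\ge\frac{\sqrt{\lambda_i}\,V}{\lambda_i+V}\qquad\text{for all }|S|\le k. \tag{10}
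$$

*Proof of the lower bound in part 1.* Take $\Sigma$ diagonal, with $m_j=r^{-1/2}$ for $j\le r$ and $m_j=0$ otherwise. If $|S|\le3r/4$, then $\|\alpha(S)\|^2\ge\ell/4>M/4$. So $n(M/4)>3r/4$, and in particular $n(M/4)\ge1$.

Put $V=\sqrt{M\ell}$, so that $\varepsilon\le V<\ell$, and let $k=\lfloor\Psi/(4V)\rfloor$. If $k\ge1$, then (10) applies with $i=r$ and $L=2$, and it gives $\|\alpha(S)\|^2>M/4$. Whether or not $k\ge1$, we obtain $n(M/4)>\Psi/(4V)$. Therefore $N_1\le(4/3+4)\,n(M/4)$. □

The second construction forces the latent mispricing to be amplified, whichever factors are selected.

**Lemma B.3.** *Let the integers $2\le q\le r+1$ and $k\ge1$, and the number $0<\beta<1/2$, satisfy*

$$
6\beta^2\ell\ge q^4\varepsilon,\qquad \frac{\Psi_{r+1}}{2k}-\varepsilon\ge\frac{q\varepsilon}{\beta}.
$$

*Some zoo with the given eigenvalues and $\theta=1$ has $\|\alpha(S)\|\ge(1-2\beta)\sqrt{q\varepsilon}$ for all $|S|\le k$.*

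*Proof.* Apply Lemma B.2 to $\lambda_{r+2},\dots,\lambda_K$ with $L=2$ and $V=q\varepsilon/\beta$. This gives $D$ and a unit vector $u_0$ on a block of $K-r$ coordinates. Let $u_1,\dots,u_{q-1}$ be coordinate vectors outside this block. Call the span of $u_0,\dots,u_{q-1}$ the core, and use these vectors as its basis.

In the core, let $v=q^{-1/2}(1,\dots,1)^T$, and let

$$
y_j=\frac{j-(q-1)/2}{\sqrt{q(q^2-1)/12}},\qquad j=0,\dots,q-1.
$$

The vectors $v$ and $y$ are orthonormal. Let $C$ be a symmetric operator on the core with eigenvalues $\lambda_{r-q+2},\dots,\lambda_{r+1}$, such that $Cv=\varepsilon v$ and $Cy=\ell y$. Let $\Sigma$ equal $C+D$ on the coordinates used so far, and let it be diagonal with the unused eigenvalues on the other $r-q+1$ coordinates. Put

$$
\mu=\sqrt{(1-\beta^2)\varepsilon}\;v+\beta\sqrt\ell\;y,
$$

so that $\theta=1$.

Fix $S$ with $|S|\le k$. Then $\alpha(S)=\mu-\Sigma w$, where $w$ is supported on $S$ and $\alpha(S)$ vanishes on $S$. Let $a$ and $\omega$ be the core components of $\alpha(S)$ and $w$. We claim that

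$$
\omega_ja_j=0\quad(j\ge1),\qquad \omega_0a_0\ge V\omega_0^2. \tag{11}
$$

The equalities hold because $w$ and $\alpha(S)$ have disjoint supports. For the inequality, let $\tilde w$ be the part of $w$ in the block of $D$. On that block, $\alpha(S)$ equals $a_0u_0-D\tilde w$, and it is orthogonal to $\tilde w$. Thus $\omega_0a_0=\tilde w^TD\tilde w\ge V\omega_0^2$.

We may assume that $\|a\|^2\le q\varepsilon$, since otherwise there is nothing to prove. Write $C^{-1}=vv^T/\varepsilon+\Omega$, where $\|\Omega\|\le1/\ell$. Put $\xi=\Omega a$, so that $\|\xi\|\le\sqrt{q\varepsilon}/\ell$. From $\omega=C^{-1}(\mu-a)$ we get

$$
\omega_j=\frac{\sqrt{(1-\beta^2)\varepsilon}-v^Ta}{\varepsilon\sqrt q}+\frac{\beta y_j}{\sqrt\ell}-\xi_j. \tag{12}
$$

The first hypothesis now shows that $\omega_j$ is strictly increasing in $j$:

$$
\omega_{j+1}-\omega_j>\beta\sqrt{\frac{12}{q^3\ell}}-\frac{\sqrt{2q\varepsilon}}{\ell}\ge0.
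$$

The same hypothesis gives $q\varepsilon/\ell\le\beta^2$, and hence $\sqrt{q\varepsilon}\,|\beta y_j/\sqrt\ell-\xi_j|\le2\beta^2$. Multiplying (12) by $\sqrt{q\varepsilon}$ yields

$$
\frac{\sum_ia_i}{\sqrt{q\varepsilon}}+\sqrt{q\varepsilon}\,\omega_j\ge1-3\beta^2\qquad\text{for every }j. \tag{13}
$$

Suppose first that $\omega_j=0$ for some $j\ge1$. Then all other $\omega_i$ are nonzero, and $\omega_0<0$. By (11), $a_0<0$ and $a_i=0$ for $i\notin\{0,j\}$. So (13) gives $a_j\ge(1-3\beta^2)\sqrt{q\varepsilon}$.

Otherwise, (11) gives $a_i=0$ for all $i\ge1$, and $|\omega_0|\le|a_0|/V$. Then (13) with $j=0$ gives $(1+\beta)|a_0|\ge(1-3\beta^2)\sqrt{q\varepsilon}$.

In both cases $\|\alpha(S)\|\ge\|a\|\ge(1-2\beta)\sqrt{q\varepsilon}$. □

*Proof of part 3.* Let $k=\lfloor\Psi/(7M)\rfloor$. We show that $n(M/16)>k$. For $k=0$ this follows from part 1, so let $k\ge1$. Since $\varepsilon\le M$, we have $\Psi_{r+1}/(2k)-\varepsilon\ge2M$.

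If $M<4\varepsilon$, use (10) with $i=r+1$, $L=2$ and $V=2M$. It gives $\|\alpha(S)\|^2>\varepsilon/4>M/16$.

If $M\ge4\varepsilon$, take $q=\lfloor M/(2\varepsilon)\rfloor$ and $\beta=1/4$. The hypotheses give $2\le q\le r+1$, $16q^4\varepsilon\le\ell$ and $q\varepsilon/\beta\le2M$. Lemma B.3 then gives $\|\alpha(S)\|^2\ge q\varepsilon/4>M/16$.

Thus $n(M/16)>\Psi/(7M)$. Since also $n(M/16)\ge n(M/4)>3r/4$, we obtain $N_2\le(7+4/3)\,n(M/16)$. □

## C Proof of theorem 3.3

*Proof.* Put $N=\Psi/\sqrt{M\ell}$, so that $r=o(N)$ and $N\to\infty$. Fix $0<\zeta<1/2$.

For the upper bound, use Lemma B.1 with $\delta=\zeta^2$ and $\tau=(1-\zeta)\sqrt{M\ell}$. These values are eventually admissible. Markov's inequality gives $\mathbb P(\|\alpha(S)\|^2>M)\le2\zeta+o(1)$, uniformly over zoos with $\theta\le1$. Some outcome with $\|\alpha(S)\|^2\le M$ therefore has

$$
|S|\le\frac{\mathbb E|S|}{1-2\zeta-o(1)}\le\left(\frac{(1+\zeta^2)^2}{(1-\zeta)(1-2\zeta)}+o(1)\right)N.
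$$

For the lower bound, take $k=\lfloor(1-\zeta)N\rfloor$, and fix an integer $L$ with $(1-1/L)/(1-\zeta)>1+\zeta$. Since $\varepsilon=o(\sqrt{M\ell})$, inequality (10) eventually applies with $i=r$ and $V=(1+\zeta)\sqrt{M\ell}$. As $V=o(\ell)$, it gives $\|\alpha(S)\|\ge(1+\zeta-o(1))\sqrt M$ for all $|S|\le k$. Hence $n(M)>k$ eventually.

Letting $\zeta\to0$ completes the proof. □

## D Proof of theorem 3.4

*Proof.* Let $M>(r+1)\bar\lambda$. Choose $c>0$ with $(r+1)\bar\lambda+rc^2<M$, and take $k=r+\lceil\Psi/(c\sqrt\ell)\rceil\asymp K^{1-s/2}$. For large $K$ we have $k<K$ and

$$
\mathcal B_k\le(r+1)\varepsilon+rc^2+c\varepsilon/\sqrt\ell\le M.
$$

Theorem 3.1 gives $n(M)\le k$. Part 1 of Theorem 3.2, applied with tolerance $4M$, gives $n(M)\ge\Psi/(12\sqrt{M\ell})$, which has the same order.

Now let $M<(r+1)\bar\lambda$. Choose $0<\beta<1/2$ with $(1-2\beta)^2(r+1)\bar\lambda>M$. Since $\ell\to\infty$ and $\Psi_{r+1}\asymp K$, Lemma B.3 applies for large $K$ with $q=r+1$ and $k=\lfloor c_1K\rfloor$, where $c_1>0$ is a small constant. Hence $c_1K\le n(M)\le K$. □

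## E Proof of theorem 3.5

*Proof.* Let $k=|S|$. The symbol $\lesssim$ hides constants that depend only on $c$ and $C$. Any $w$ supported on $S$ satisfies $\|B^Tw\|\le C\sqrt k\,\|w\|$.

Since $B^T\Sigma^{-1}B\preceq I$, we have $\theta\le\|\gamma\|+\|a\|/\sqrt c\lesssim1$. Write $\alpha=\alpha(S)=\mu-\Sigma w$ with $w$ supported on $S$. Then $c\|w\|^2\le w^T\Sigma w\le\theta^2$, so $\|w\|\lesssim1$.

Put $g=\gamma-B^Tw$. Then $\alpha=Bg+a-Dw$, which gives $\sqrt K\|g\|\lesssim1+\|\alpha\|$. From $w^T\alpha=0$ we get

$$
c\|w\|^2\le w^TDw=w^T(Bg+a)\le C\sqrt k\,\|w\|\left(\|g\|+K^{-1/2}\right).
$$

Therefore

$$
c\le\|\gamma\|\le\|g\|+C\sqrt k\,\|w\|\lesssim\frac{(1+k)(1+\|\alpha\|)}{\sqrt K},
$$

which is the first inequality.

For the second, take a unit vector $u$ with $\|B^Tu\|^2\ge cK$. Choose $w$ supported on $S$ with $(u-w)^T\Sigma(u-w)=u^TR_Su$. Then $\|B^T(u-w)\|^2\le\|R_S\|$ and $c\|u-w\|^2\le\|R_S\|$. It follows that

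$$
\sqrt{cK}\le\|R_S\|^{1/2}+C\sqrt k\left(1+\sqrt{\|R_S\|/c}\right).
$$

Squaring gives $K\lesssim(1+k)(1+\|R_S\|)$. □

## F Proof of theorem 3.6

*Proof.* Let $\pi$ and $\hat\pi$ be the volume sampling laws on $k$-sets under $\Sigma$ and $\hat\Sigma$. By the Bartlett decomposition, for each fixed $S$, the ratio $\det((T-1)\hat\Sigma_{SS})/\det\Sigma_{SS}$ is a product of independent $\chi^2_{T-i}$ variables, $i=1,\dots,k$. Let $Z_S$ be this ratio divided by its mean, which does not depend on $S$. Then $\hat\pi(S)$ is proportional to $\pi(S)Z_S$, and

$$
\mathrm{KL}(\pi\,\|\,\hat\pi)=\log\sum_S\pi(S)Z_S-\sum_S\pi(S)\log Z_S.
$$

By Jensen's inequality, the first term has nonpositive expectation. The digamma inequality $\psi(t)>\log(t-1/2)$, valid for $t>1/2$, gives $\mathbb E\log\chi^2_\nu\ge\log(\nu-1)$ for $\nu\ge2$. Hence

$$
\mathbb E\,\mathrm{KL}(\pi\,\|\,\hat\pi)\le\sum_{i=1}^k\log\frac{T-i}{T-i-1}=\log\frac{T-1}{T-k-1}\le\frac{k}{T-k-1}.
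$$

By the inequalities of Pinsker and Jensen, the expected total variation distance between $\pi$ and $\hat\pi$ is at most $\sqrt{k/(2(T-k-1))}$.

The family $\{S:\|\alpha(S)\|>x\theta\sqrt{\mathcal B_k}\}$ does not depend on the data. By Theorem 3.1 and Markov's inequality, its probability under $\pi$ is at most $1/x$. Adding the two bounds proves the theorem. □
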